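\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\title{Randomized pivots for means of linear processes: necessary and sufficient conditions and optimal rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the multinomially weighted pivots of Cs\"org\H{o}, Nasari and Ould-Haye for the mean of a linear process. For short and long memory data we give necessary and sufficient conditions for the Studentized pivot to be asymptotically standard normal. The condition on the innovations is that they lie in the domain of attraction of the normal law, so their variance may be infinite. For the pivot normalized by its conditional variance we prove a Berry--Esseen bound of order $n^{-1/4}$ with one constant for all square summable filters, and we show that this order is optimal. For a fixed short or long memory filter the error is $O(n^{-1/2})$ and in general no smaller.
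\end{abstract}

\section{Introduction and background}

Cs\"org\H{o}, Nasari and Ould-Haye \cite{CNO} proposed to base inference about the mean $\mu$ of a linear process on the randomized sum
\begin{equation}\label{S}
S_n:=\sum_{i=1}^n |w_i^{(n)}-1|\,(X_i-\mu),
\end{equation}
where $(w_1^{(n)},\ldots,w_n^{(n)})$ is multinomial$(n;1/n,\ldots,1/n)$ and independent of the data. They proved two central limit theorems (CLTs), both conditionally on the weights. Their Theorem 2.1 treats $S_n$ divided by its conditional standard deviation, for processes with nonnegative covariances or summable coefficients, and gives no rate. Their Theorem 2.2 treats a Studentized version with bandwidth $q$. It assumes four moments, nonnegative covariances and $q=O(n^{1/2})$.

Nasari and Ould-Haye \cite{NO} later shifted the weights so as to reduce skewness, and derived an Edgeworth expansion for exponentially decaying coefficients and a known normalization. Their CLTs have no sign condition, but the Studentized one still assumes four moments and $q=O(n^{1/2})$. These assumptions come from the theory of the Bartlett estimator under long memory (cf. \cite{GKLT,ADG}). Random weights of diverging variance give normal limits for general ergodic sequences, with intervals that shrink at a slower rate (cf. Longla and Peligrad \cite{LP} and Hamadou \emph{et al}. \cite{HLMH}).

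For i.i.d. data, Gin\'e, G\"otze and Mason \cite{GGM} showed that Student's statistic is asymptotically standard normal if and only if the observations are centered and lie in the domain of attraction of the normal law (DAN). For linear processes with innovations in DAN, CLTs with other self-normalizers are due to Kulik \cite{Ku}, Juodis and Ra\v{c}kauskas \cite{JR} and, under long memory, Peligrad and Sang \cite{PS}. We know of no earlier converse under long memory.

Our main result, Theorem \ref{T2}, says exactly when the Studentized CLT of \cite{CNO} holds, in terms of the innovations and the bandwidth jointly. Under long memory the same characterization holds for the classical Bartlett pivot. We also make the first CLT of \cite{CNO} uniform over all linear filters, with the best possible rate. The recent $n^{-1/2}$ bounds of Cai, Lu and Zhang \cite{CLZ} and Jirak and Wu \cite{JW} for classical Studentized sums assume weak dependence. Ibragimov's CLT \cite[Theorem 18.6.5]{IL} allows any filter for which the variance of the partial sums diverges, but it cannot be made uniform.

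Section \ref{sec2} states the two CLTs. Section \ref{sec3} gives confidence intervals that require no knowledge of the memory parameter. Section \ref{sec4} compares the randomized and the classical pivots, and Section \ref{sec5} contains the proofs.

\section{CLT for randomized pivots of the population mean}\label{sec2}

Let $\zeta,\zeta_k$, $k\in\mathbb Z$, be i.i.d. and nondegenerate with $E\zeta=0$, and let
\begin{equation}\label{X}
X_i=\mu+\sum_{k=0}^\infty a_k\zeta_{i-k},\qquad 0<\sum_{k=0}^\infty a_k^2<\infty .
\end{equation}
We put $a_k=0$ for $k<0$ and $v_i:=|w_i^{(n)}-1|$. The sample mean is $\bar X_n$, and
$\bar\gamma_h:=n^{-1}\sum_{i=1}^{n-h}(X_i-\bar X_n)(X_{i+h}-\bar X_n)$.

\medskip\noindent
\textbf{Notations}. We write $P_w$ for the law of the weights, $P_{X|w}$ for conditional probability given the weights and $P_{X,w}$ for the joint law. Expectations and variances are marked in the same way. The standard normal distribution function is $\Phi$.
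\medskip

When $E\zeta^2<\infty$, the first pivot of \cite{CNO} is
\[
G_n:=S_n\big/\sqrt{Var_{X|w}(S_n)},
\]
with $G_n:=0$ if all the $v_i$ vanish. Let $\Delta_n:=\sup_t|P_{X|w}(G_n\le t)-\Phi(t)|$.

\begin{thm}\label{T1}
Let $E\zeta^2=1$.

\noindent(A) There is an absolute constant $C$ such that, for every process (\ref{X}) and every $n\geq1$,
\[
\sup_t|P_{X,w}(G_n\le t)-\Phi(t)|\le E_w\Delta_n\le C\,E\big[\zeta^2\min(1,n^{-1/4}|\zeta|)\big].
\]
In particular, the conditional and the unconditional CLT hold uniformly over all filters, and $E_w\Delta_n\le CE|\zeta|^3n^{-1/4}$.

\noindent(B) If $E|\zeta|^3<\infty$ and $E\zeta^3\ne0$, there is $c>0$ such that, for each large $n$, some finite filter gives
\[
\sup_t|P_{X,w}(G_n\le t)-\Phi(t)|\ge c\,n^{-1/4}.
\]
\end{thm}

For the Studentized pivot we no longer assume a finite variance. We consider two classes of filters.
\begin{itemize}
\item[(S)] Short memory: $\sum_k|a_k|<\infty$. Here we put $d=0$ and $L\equiv1$.
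\item[(L)] Long memory: $a_k\sim k^{d-1}L(k)$, where $0<d<1/2$ and $L$ is positive and slowly varying.
\end{itemize}
To ensure that (\ref{X}) converges we assume that
\begin{equation}\label{M}
E|\zeta|^{p_0}<\infty\quad\text{for some } p_0>1/(1-d).
\end{equation}
Recall that $\zeta\in\mathrm{DAN}$ if and only if $V(x):=E\zeta^21\{|\zeta|\le x\}$ is slowly varying, and if and only if $x^2P(|\zeta|>x)/V(x)\to0$ (cf. \cite[Chapter XVII]{F}). All moments of order below two are then finite, so (\ref{M}) holds.

For $1\le q\le n$ let
\[
\Gamma_{n,q}:=\frac{\bar\gamma_0}{n}\sum_{j=1}^nv_j^2+\frac2q\sum_{h=1}^{q-1}\bar\gamma_h\sum_{j=1}^{q-h}v_jv_{j+h}.
\]
After cancelling powers of $n$, the Studentized pivot (2.7) of \cite{CNO} reads
\begin{equation}\label{Gstu}
G_n^{stu}(d):=\frac{S_n}{\sqrt{n\,(n/q)^{2d}\,\Gamma_{n,q}}}.
\end{equation}
If $\Gamma_{n,q}\le0$ we define it to be the sign of $S_n$.

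\begin{thm}\label{T2}
Assume (S) or (L), and (\ref{M}). Let $q=q_n\le n$ tend to infinity. The following are equivalent.
\begin{itemize}
\item[(a)] $P_{X|w}(G_n^{stu}(d)\le t)\to\Phi(t)$ in probability-$P_w$ for all $t\in\mathbb R$.
\item[(b)] $P_{X,w}(G_n^{stu}(d)\le t)\to\Phi(t)$ for all $t\in\mathbb R$.
\item[(c)] $\zeta\in\mathrm{DAN}$, $L(q)/L(n)\to1$ and $q/n\to0$. The last of these three conditions is omitted when (S) holds with $\sum_ka_k=0$.
\end{itemize}
The same is true of $G_n^{stu}(\hat d)$ whenever $(\hat d-d)\log(n/q)\to0$ in probability.
\end{thm}

\begin{remark}
Theorem 2.2 of \cite{CNO} is the implication (c)$\Rightarrow$(a) in the case where $E\zeta^4<\infty$, $L$ is constant, the covariances are nonnegative and $q=O(n^{1/2})$. Larger bandwidths can be indispensable. If $L(k)=\log(k+1)$, no bandwidth $q=O(n^{1/2})$ gives a standard normal limit, whereas $q=\lfloor n/\log n\rfloor$ does for all $\zeta\in\mathrm{DAN}$.
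\end{remark}

\begin{remark}
Assumption (\ref{M}) matters only for necessity, and it excludes only a borderline case, which we do not treat. Under (S) we already have $E|\zeta|<\infty$. Under (L), convergence of (\ref{X}) forces all moments of order below $1/(1-d)$ to be finite, by the Borel--Cantelli lemma.
\end{remark}

\section{Randomized confidence intervals for the population mean $\mu$}\label{sec3}

The long memory intervals of \cite{CNO} presuppose an estimator with $\hat d-d=o_P(1/\log n)$. This hypothesis can be removed by using two bandwidths, a device of Hall, Jing and Lahiri \cite{HJL}. Put $q':=\lfloor q^2/n\rfloor$ and
\[
\hat s_n^2:=n\,\Gamma_{n,q}^2/\Gamma_{n,q'},
\]
with $\hat s_n:=0$ if $\Gamma_{n,q'}\le 0$. Let $z_{1-\alpha/2}:=\Phi^{-1}(1-\alpha/2)$.

\begin{corollary}\label{C1}
Assume (S) or (L), and let $\zeta\in\mathrm{DAN}$. Suppose that $q=o(n)$, $q'\to\infty$ and $L(q)^2\sim L(n)L(q')$. Then the interval with endpoints
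\[
\frac{\sum_{i=1}^nv_iX_i\pm z_{1-\alpha/2}\,\hat s_n}{\sum_{i=1}^nv_i}
\]
covers $\mu$ with $P_{X|w}$-probability tending to $1-\alpha$ in probability-$P_w$, and hence with $P_{X,w}$-probability tending to $1-\alpha$.
\end{corollary}

With $q=\lfloor n^{2/3}\rfloor$, this single interval is valid for all summable filters, overdifferenced ones included, and for all filters with $a_k\sim ck^{d-1}$. One need not know which case holds, nor whether the variance is finite.

\section{Comparison with the classical pivots}\label{sec4}

The uniformity in Theorem \ref{T1} is due to the weights. For $X_i=\mu+\zeta_i-\zeta_{i-1}$, an example pointed out in \cite{CNO}, the classical normalized sum is $(\zeta_n-\zeta_0)/\sqrt2$ and its law does not depend on $n$.

On the basis of simulations, Remark 4.1 of \cite{CNO} suggests that the weights also speed up the Studentized CLT for a fixed process. The next theorem limits any such gain. Let $T_n^{stu}(d)$ be the classical Bartlett pivot, that is, (\ref{Gstu}) with every $v_i$ replaced by $1$. Let $\pi_1,\pi_2,\ldots$ be i.i.d. Poisson variables of mean one, independent of the data, and put $u_i:=|\pi_i-1|$. Then $Eu_i=m:=2/e$ and $Eu_i^2=1$. Define
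\begin{align*}
&\text{under (S):}&&\beta:=\sum_{j\ge0}a_ju_{j+1},&&\vartheta:=\frac{E\beta^3}{(E\beta^2)^{3/2}},\\
&\text{under (L):}&&F(x):=\frac{(1-x)_+^d-(-x)_+^d}{d},&&\vartheta:=\frac{\int F^3}{(\int F^2)^{3/2}}.
\end{align*}

\begin{thm}\label{T3}
(A) Under (L), Theorem \ref{T2} holds with $T_n^{stu}$ in place of $G_n^{stu}$.

\noindent(B) Assume (S) or (L), $E\zeta^2=1$ and $E|\zeta|^3<\infty$. Then $E_w\Delta_n=O(n^{-1/2})$. If $\zeta$ is nonlattice, then for every choice of bandwidth
\begin{equation}\label{edge}
\sqrt n\,\Big(P_{X,w}\big(G_n^{stu}(d)\le0\big)-\frac12\Big)\longrightarrow\frac{\vartheta\,E\zeta^3}{6\sqrt{2\pi}}.
\end{equation}
The same limit holds for $G_n$ and, under (L), for $T_n^{stu}(d)$.
\end{thm}

\begin{remark}
We have $\vartheta>0$ under (L), and under (S) when all $a_k\ge0$, which includes i.i.d. data. For skewed nonlattice innovations the error of $G_n^{stu}$ is then at least of order $n^{-1/2}$. If also $\sum_k ka_k<\infty$, the classical pivot with $q=\lfloor\sqrt n\rfloor$ has error $O(n^{-1/2})$ by \cite{CLZ}. For these processes randomization does not improve the order of the Kolmogorov distance.
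\end{remark}

\section{Proofs}\label{sec5}

We first replace the $v_i$ by independent weights. Theorem \ref{T1} then follows from a small ball estimate for their Fourier transform. For Theorem \ref{T2} we reduce $\Gamma_{n,q}$ to the sum of the squared innovations. Necessity of DAN is obtained by showing that, outside DAN, a few large innovations give the pivot tails heavier than Gaussian.

Positive constants $c,C$ may change from line to line. We write $\|\cdot\|_s$ for the norm of $\ell^s(\mathbb Z)$ and extend finite vectors by zero. Put
\[
a^{(k)}:=(a_{i-k})_{1\le i\le n},\quad B_k:=\sum_{i=1}^nv_ia_{i-k},\quad B_k^\circ:=\sum_{i=1}^na_{i-k},\quad \tilde B:=B-mB^\circ ,
\]
so that $S_n=\sum_kB_k\zeta_k$.

\begin{lemma}\label{L1}
There are absolute constants $c,C$ such that, for all $\varphi:\mathbb Z^n\to[0,1]$,
\[
E\varphi(v_1,\ldots,v_n)\le C\,E\varphi(u_1,\ldots,u_n)+Ce^{-cn}.
\]
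\end{lemma}

\begin{proof}
The multinomial vector has the law of $(\pi_1,\ldots,\pi_n)$ given $\sum_{i\le n}\pi_i=n$, an event of probability at least $cn^{-1/2}$. Condition on $u=(u_1,\ldots,u_n)$. The $\pi_i$ with $u_i\ne1$ are then determined. The others are independent, and equal $0$ or $2$ with probabilities $2/3$ and $1/3$. If there are at least $n/2$ of them, the bound on the largest binomial probability gives $P(\sum\pi_i=n\,|\,u)\le Cn^{-1/2}$. Since $P(u_1=1)=3/(2e)>1/2$, the remaining case has exponentially small probability. Bayes' formula gives the claim.
\end{proof}

The lemma may be applied conditionally on the data. Hence any $o_P$ or $O_P$ statement about the weights, alone or jointly with the data, need only be proved with $u_i$ in place of $v_i$.

\subsection*{Proof of Theorem \ref{T1}}

(A) We use the following inequality of Feller \cite{F68}, which extends to infinite sums by passing to the limit. If the $\xi_k$ are independent and centered with $\sum E\xi_k^2=1$, the Kolmogorov distance of $\sum\xi_k$ from $\Phi$ is at most $C\sum E\min(\xi_k^2,|\xi_k|^3)$. Thus $\Delta_n\le Cg(\rho)$, where
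\[
g(s):=E[\zeta^2\min(1,s|\zeta|)],\qquad \rho:=\|B\|_\infty/\|B\|_2\le1 .
\]
We read $0/0$ as $1$, which is consistent because $g(1)\ge3/8$. Since $g$ is increasing and concave with $g(0)=0$, it suffices to show that $E\rho\le Cn^{-1/4}$. By Lemma \ref{L1} we may use the weights $u_i$, and we may assume $n\ge4$.

Write $\hat y(\omega)=\sum_ky_ke^{\mathrm ik\omega}$, so that $\hat B=\hat u\,\overline{\hat a}$. Let $J:=\{\omega\in[-\pi,\pi]:|\sin\omega|\ge n^{-1/2}\}$. Let $a'$ and $B'$ be the real sequences with transforms $\hat a1_J$ and $\hat B1_J$. The complement of $J$ has length $O(n^{-1/2})$, so the Cauchy--Schwarz inequality gives $\|B-B'\|_\infty\le Cn^{-1/4}\|B\|_2$. As $P(u=0)=e^{-n}$, this settles the case $a'=0$. Otherwise we scale $a$ so that $\|a'\|_2=1$, and use $\|B'\|_2\le\|B\|_2$ to get
\begin{equation}\label{rho}
\rho\le Cn^{-1/4}+\|B'\|_\infty/\|B'\|_2 .
\end{equation}
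For the numerator we have
\begin{gather*}
|EB_k'|\le\int_J\frac{|\hat a(\omega)|}{|\sin(\omega/2)|}\,d\omega\le Cn^{1/4},\\
\sum_kE(B_k'-EB_k')^4\le C\sum_k\Big(\sum_{i=1}^n(a'_{i-k})^2\Big)^2\le Cn .
\end{gather*}
Hence $E\|B'\|_\infty^4\le Cn$.

For $\omega\in J$, view $\hat u(\omega)$ as a sum of $n$ independent vectors in $\mathbb R^2$. Its covariance matrix has eigenvalues $(1-m^2)(n\pm|\sum_{j\le n}e^{2\mathrm ij\omega}|)/2$. Both are of order $n$, because the modulus is at most $1/|\sin\omega|\le\sqrt n$. By the Berry--Esseen theorem for convex sets \cite{Be}, the probability of any disc differs from its Gaussian counterpart by at most $Cn^{-1/2}$. Therefore
\[
P(|\hat u(\omega)|\le2s\sqrt n)\le Cs^2,\qquad s\ge n^{-1/4},\ \omega\in J.
\]
Now $\|B'\|_2^2=\int_J|\hat u|^2d\lambda$ for a nonrandom probability measure $\lambda$. If $Y:=\|B'\|_2/\sqrt n\le s$, then $|\hat u|\le2s\sqrt n$ on a set of $\lambda$-measure at least $3/4$. By Fubini's theorem, $P(Y\le s)\le Cs^2$ for $s\ge n^{-1/4}$. It follows that $E[Y^{-4/3}1\{Y>n^{-1/4}\}]\le C$, and H\"older's inequality gives
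\[
E\frac{\|B'\|_\infty}{\|B'\|_2}\le P(Y\le n^{-1/4})+Cn^{-1/2}\big(E\|B'\|_\infty^4\big)^{1/4}\le Cn^{-1/4}.
\]
With (\ref{rho}) this proves (A).

\medskip
(B) Let $\ell=\lfloor\sqrt n\rfloor$, $\tau_j=(\ell-|j-\ell|)_+$, $s_j=\tau_j+2\tau_{j-n}$ and $a_j=s_j-s_{j-1}$. For large $n$ we have $\|a\|_2^2=10\ell$ and
\[
B_k^\circ=s_{n-k}-s_{-k}=\tau_{n-k}+\tau_{-k}-2\tau_{-k-n},
\]
where the last three terms have disjoint supports. Thus $\|B^\circ\|_2^2\asymp\ell^3$ and $-\sum_k(B_k^\circ)^3=\frac35\|B^\circ\|_3^3\asymp\ell^4$.

With the weights $u_i$, the sequence $\tilde B$ has at most $3n$ nonzero entries and $E\tilde B_k^6\le C\ell^3$. So $E\|\tilde B\|_3^6\le C\ell^7$ and $E\|B\|_2^2\le C\ell^3$. Return to the weights $v_i$ and fix a small $\varepsilon>0$. By Markov's inequality and Lemma \ref{L1}, the event $\Omega_n:=\{\|\tilde B\|_3\le\varepsilon\ell^{4/3}\}$ has probability $1-O(1/\ell)$. On $\Omega_n$,
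\[
\sum_kB_k^3\le-c\ell^4,\qquad\|B\|_3^3\le C\ell^4,\qquad\|B\|_2\ge c\ell^{3/2}.
\]
The last bound follows from H\"older's inequality on the support of $B^\circ$, which has at most $6\ell$ points. Put $\Lambda:=-\sum_kB_k^3/\|B\|_2^3$. On $\Omega_n$ we have $0<\Lambda\le C\ell^{-1/2}$ and $\|B\|_3^3/\|B\|_2^3\le C\Lambda$. Since $\|B\|_2^2=O_P(\ell^3)$, we also have $\Lambda\ge c\ell^{-1/2}$ on a subset of $\Omega_n$ of probability at least $1/2$.

As $s\to0$,
\begin{equation}\label{cf}
\log Ee^{\mathrm is\zeta}=-s^2/2-\mathrm is^3E\zeta^3/6+o(|s|^3).
\end{equation}
Hence, uniformly on $\Omega_n$ and in $0\le t\le1$,
\[
E_{X|w}\sin(tG_n)=\tfrac16\,t^3e^{-t^2/2}\Lambda\,(E\zeta^3+o(1)).
\]
Take a nonzero $\chi\ge0$ in $C_c^\infty(0,1)$ and let $f(x)=\int\chi(t)\sin(tx)\,dt$. Then $|E_{X,w}f(G_n)|\ge c\ell^{-1/2}-O(1/\ell)$. Since $f$ is an odd Schwartz function, integration by parts gives $|E_{X,w}f(G_n)|\le\sup_t|P_{X,w}(G_n\le t)-\Phi(t)|\int|f'|$. This proves (B). $\square$

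\subsection*{Preliminaries to the proof of Theorem \ref{T2}}

Assume (S) or (L), and (\ref{M}). Fix $p$ with $1/(1-d)<p<\min(p_0,2)$ and put
\[
A_n:=n^dL(n),\qquad b_k:=B_k/A_n,\qquad \kappa_q:=q^{-1}\|\mathbf 1_q*a\|_2^2,
\]
where $\mathbf 1_q$ is the indicator of $\{0,\ldots,q-1\}$. Under (S) let $F:=(\sum_ka_k)1_{(0,1)}$. In both cases let $\sigma^2:=\int F^2$.

We use Karamata's theorem and Potter's bounds freely (cf. \cite{BGT}). They give
\begin{equation}\label{pot}
\sqrt{q/n}\,A_n\le CA_q\quad(1\le q\le n),\qquad \sqrt{q/n}\,A_n=o(A_q)\quad\text{if }q=o(n).
\end{equation}
Under (L) they also give $\|a^{(k)}\|_2\le C\sqrt n\,A_{|k|}/|k|$ for $k<0$. For $\delta>0$ and $s\ge p$ we thus have
\begin{equation}\label{past}
\begin{aligned}
&\text{under (L):}&&\sum_{k\le-\delta n}\|a^{(k)}\|_2^s\le C_{\delta,s}\,n\,(A_n/\sqrt n)^s,\\
&\text{under (S):}&&\sum_{k\le0}\|a^{(k)}\|_1=\sum_j\min(j,n)|a_j|=o(n).
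\end{aligned}
\end{equation}

\begin{lemma}\label{L2}
We have $\kappa_n/A_n^2\to\sigma^2$, and $\sum_k\|a^{(k)}\|_1^s=O(nA_n^s)$ for $s\ge p$. If $f$ is continuous and $|f(x)|\le C(|x|^p+x^4)$, then in probability-$P_w$
\begin{equation}\label{emp}
\frac1n\sum_kf(b_k)\longrightarrow
\begin{cases}Ef(\beta)&\text{under (S)},\\ \int f(mF(x))\,dx&\text{under (L)}.\end{cases}
\end{equation}
Under (L), moreover, $\|\tilde B\|_s^s=O_P(n)$ for $s\ge p$.
\end{lemma}

\begin{proof}
The step functions $x\mapsto B^\circ_{\lceil nx\rceil}/A_n$ converge to $F$ almost everywhere. Under (L) they are bounded by $C(1+|x|)^{d'-1}$ for any $d'\in(d,1)$. Under (S) they are uniformly bounded, vanish for $x>1$, and tend to zero in $L^1(-\infty,0)$ by (\ref{past}). In both cases they converge in $L^s$ for every finite $s\ge p$. The case $s=2$ is the first assertion. The same argument for the filter $(|a_k|)$ gives the second.

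Now use the weights $u_i$. Under (L), $E|\tilde B_k|^s\le C\|a^{(k)}\|_2^s$, and these bounds sum to $O(n)$ by (\ref{past}). Since $A_n\to\infty$, the functions $x\mapsto b_{\lceil nx\rceil}$ converge to $mF$ in $L^p\cap L^4$, in probability. This gives (\ref{emp}).

Under (S), let $\beta_k:=\sum_{j\geq0}a_ju_{k+j}$ for $k\geq1$. For $1\le k\le n$, the quantity $E|f(b_k)-f(\beta_k)|$ is bounded, depends only on $n-k$, and tends to zero as $n-k\to\infty$. For $k\le0$, Minkowski's inequality gives $E|f(b_k)|\le C\|a^{(k)}\|_1$. Now (\ref{emp}) follows from (\ref{past}) and the ergodic theorem for $(\beta_k)$.
\end{proof}

Let $\nu>0$ denote the limit in (\ref{emp}) for $f(x)=x^2$. It equals $m^2\sigma^2+(1-m^2)\|a\|_2^2$ under (S), and $m^2\sigma^2$ under (L).

Let $\eta_n\to\infty$ be defined for $n$ in an infinite set, along which limits will be taken. Put $Z=\zeta/\eta_n$ and $Z_k=\zeta_k/\eta_n$. We call $(\eta_n)$ \emph{admissible} if
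\[
nEZ^21\{|Z|\le\lambda\}=O(1)\ \text{ for each }\lambda,\qquad\lim_{\lambda\to\infty}\limsup_n\,nE|Z|^p1\{|Z|>\lambda\}=0 .
\]
For $\lambda\ge1$ we write $Z=Z'+Z''$, where $Z'$ and $Z''$ are the centered versions of $Z1\{|Z|\le\lambda\}$ and $Z1\{|Z|>\lambda\}$.

\begin{lemma}\label{L3}
Let $(\eta_n)$ be admissible. The coefficients below are nonrandom and may depend on $n$.

\noindent(i) Let $h_k$ be vectors in a Hilbert space. If $\sum_k(\|h_k\|^p+\|h_k\|^2)$ is $O(n)$, respectively $o(n)$, then $\|\sum_kh_kZ_k\|$ is $O_P(1)$, respectively $o_P(1)$.

\noindent(ii) Let $(g_{kl})_{1\leq k,l\le n}$ be uniformly bounded, with zero diagonal and at most $r=o(n)$ nonzero entries in each row and column. Then $\sum g_{kl}Z_kZ_l=o_P(1)$.
\end{lemma}

\begin{proof}
Fix a large $\lambda$. Then $E\|\sum h_kZ_k'\|^2\le Cn^{-1}\sum\|h_k\|^2$. Symmetrization and Jensen's inequality give
\begin{equation}\label{type}
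E\Big\|\sum h_kZ_k''\Big\|^p\le2^pE\Big(\sum\|h_k\|^2Z_k''^{\,2}\Big)^{p/2}\le2^pE|Z''|^p\sum\|h_k\|^p .
\end{equation}
This proves (i).

Let $\epsilon:=EZ1\{|Z|\le\lambda\}$, which is $O(1/n)$ because $EZ=0$. Outside an event of probability at most $nP(|Z|>\lambda)$, the form in (ii) equals $\sum g_{kl}(Z_k'+\epsilon)(Z_l'+\epsilon)$. Its quadratic part has second moment $O(r/n)$. Its linear and constant parts have second moments $O(r^2/n^2)$. Let $n\to\infty$ and then $\lambda\to\infty$.
\end{proof}

Taking orthonormal $h_k$ in (i), we see that $R_n:=\sum_{k=1}^nZ_k^2=O_P(1)$, and that a sum of $o(n)$ of its terms is $o_P(1)$.

Let $y:=((X_i-\mu)/\eta_n)_{1\leq i\le n}=\sum_ka^{(k)}Z_k$. Let $\Pi$ subtract from a vector in $\mathbb R^n$ the mean of its entries. Put
\[
Q_q:=\frac{\|\mathbf 1_q*\Pi y\|_2^2}{q},\qquad N_n:=\frac{S_n}{\eta_nA_n}=\sum_kb_kZ_k,\qquad D_n:=\frac{n\Gamma_{n,q}}{\eta_n^2A_q^2}.
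\]
For admissible $(\eta_n)$, Lemmas \ref{L2} and \ref{L3} give $N_n=O_P(1)$. On $\{D_n>0\}$,
\begin{equation}\label{ratio}
G_n^{stu}(d)=\frac{L(n)}{L(q)}\,\frac{N_n}{\sqrt{D_n}} .
\end{equation}

\begin{lemma}\label{L4}
Let $(\eta_n)$ be admissible and $1\le q\le n$.

\noindent(i) $Q_q=O_P(A_q^2)$. If $q=o(n)$, then $Q_q=\kappa_qR_n+o_P(A_q^2)$.

\noindent(ii) If $q\to\infty$, then $D_n=A_q^{-2}\{m^2Q_q+(1-m^2)\|a\|_2^2R_n\}+o_P(1)$.

\noindent Consequently, if $q\to\infty$ and $q=o(n)$, then
\begin{equation}\label{red}
D_n=\nu R_n+o_P(1).
\end{equation}
\end{lemma}

\begin{proof}
(i) The mean of the entries of $y$ is $n^{-1}\sum_kB_k^\circ Z_k=O_P(A_n/n)$. So the vector $q^{-1/2}\mathbf 1_q*\Pi y$ is within $O_P(\sqrt{q/n}\,A_n)$, in $\ell^2$, of
\[
\sum_{k\le n}M_kZ_k,\qquad M_k:=q^{-1/2}\,\mathbf 1_q*a^{(k)} .
\]
We have $|M_k(t)|\le q^{-1/2}(\mathbf 1_q*|a|)_{t-k}$. Lemma \ref{L2} and Young's inequality therefore give
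\[
\|M_k\|_2\le\min\{CA_q,\ \|a^{(k)}\|_1,\ \sqrt q\,\|a^{(k)}\|_2\}.
\]
By (\ref{pot}) and (\ref{past}), for $s\in\{p,2\}$ the sum $\sum_{k\le0}\|M_k\|_2^s$ is $O(nA_q^s)$, and it is $o(nA_q^s)$ if $q=o(n)$. Under (L) one splits this sum at $-\delta n$ and lets $\delta\to0$. Lemma \ref{L3}(i) now gives $Q_q=O_P(A_q^2)$.

Let $q=o(n)$. Choose integers $\ell=o(n)$ with $\ell/q\to\infty$. For $1\le k\le n$ let $M_k'$ be the restriction of $M_k$ to $[k,k+\ell]$. Then, uniformly in $k$,
\[
\|M_k-M_k'\|_2\le\min\Big\{\sum_{j>\ell-q}|a_j|,\ \Big(q\sum_{j>\ell-q}a_j^2\Big)^{1/2}\Big\}=o(A_q),
\]
since under (L) the second bound is $O(\sqrt{q/\ell}\,A_\ell)$. Hence
\begin{equation}\label{band}
\Big\|q^{-1/2}\mathbf 1_q*\Pi y-\sum_{k=1}^nM_k'Z_k\Big\|_2=o_P(A_q).
\end{equation}
Expand $\|\sum M_k'Z_k\|_2^2$. Since $\langle M_k',M_l'\rangle=0$ for $|k-l|>\ell$, the off-diagonal part is $o_P(A_q^2)$ by Lemma \ref{L3}(ii). For $k\le n-\ell$ we have $M_k'(t)=q^{-1/2}(\mathbf 1_q*a)_{t-k}$ on $[k,k+\ell]$, so $\|M_k'\|_2^2=\kappa_q+o(A_q^2)$ uniformly. The last $\ell$ diagonal terms contribute $o_P(A_q^2)$. This proves (i).

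(ii) Let $c_h:=n\bar\gamma_h/\eta_n^2$, the inner product of $\Pi y$ with its shift by $h$. By (i) with $q=1$,
\[
|c_h|\le c_0=Q_1=\|a\|_2^2R_n+o_P(1).
\]
Let $h=h_n\to\infty$, and apply (\ref{band}) with $q=1$ and $\ell<h$. Up to $o_P(1)$, it expresses $c_h$ as a form covered by Lemma \ref{L3}(ii), with $r=2\ell+1$. So $c_{h_n}=o_P(1)$ for every such sequence. Therefore $q^{-1}\sum_{h<q}E\min(1,c_h^2)\to0$ when $q\to\infty$. Since $c_h^2\le\max(1,c_0^2)\min(1,c_h^2)$, the nonnegative definite matrix $\mathbf C:=(c_{|i-j|})_{i,j\le q}$ satisfies
\[
\varepsilon_n:=\|\mathbf C\|_{HS}/q=o_P(1),
\]
where $\|\cdot\|_{HS}$ is the Hilbert--Schmidt norm.

Write $v_{(q)}=(v_1,\ldots,v_q)$ and $U_j:=j^{-1}\sum_{i\le j}v_i^2$. Then
\begin{equation}\label{Dform}
A_q^2D_n=q^{-1}v_{(q)}^{\top}\mathbf Cv_{(q)}+(U_n-U_q)c_0,\qquad v_{(q)}^{\top}\mathbf Cv_{(q)}=\|v_{(q)}*\Pi y\|_2^2 .
\end{equation}
Replace $v_i$ by $u_i$. Then $U_n$ and $U_q$ tend to $1$. Given the data, the first term in $A_q^2D_n$ has mean $m^2Q_q+(1-m^2)c_0$. Its conditional variance is at most
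\[
Cq^{-2}\big(\|\mathbf C\mathbf 1\|_2^2+\|\mathbf C\|_{HS}^2\big)\le C(\varepsilon_nQ_q+\varepsilon_n^2)=o_P(A_q^2).
\]
Here $\mathbf 1$ is the vector of ones, and we used $\|\mathbf C\mathbf 1\|_2^2\le\|\mathbf C\|_{HS}\,\mathbf 1^\top\mathbf C\mathbf 1$ and $\mathbf 1^\top\mathbf C\mathbf 1=qQ_q$. As $A_q$ is bounded away from zero, (ii) follows.
\end{proof}

\subsection*{Proof of Theorem \ref{T2}}

Bounded convergence gives (a)$\Rightarrow$(b). Replacing $d$ by $\hat d$ multiplies the pivot by $1+o_P(1)$, so it suffices to treat $d$. Steps 1 and 2 prove (c)$\Rightarrow$(a), and also (b)$\Rightarrow$(c) when $\zeta\in\mathrm{DAN}$. Steps 3 and 4 show that (b) implies $\zeta\in\mathrm{DAN}$.

\medskip\noindent
\emph{Step 1: $\zeta\in\mathrm{DAN}$ and $q=o(n)$.}
Choose $\eta_n\to\infty$ with $nV(\eta_n)/\eta_n^2\to1$. Summing the relation $V(2x)-V(x)=o(V(x))$ over dyadic intervals, with Potter's bounds, gives
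\[
E|\zeta|^p1\{|\zeta|>x\}=o(x^{p-2}V(x)),\qquad E\zeta^41\{|\zeta|\le x\}=o(x^2V(x)).
\]
So $(\eta_n)$ is admissible, $R_n\to1$ in probability, and with $\lambda=1$,
\begin{equation}\label{dan}
nEZ'^{\,2}\to1,\qquad nEZ'^{\,4}\to0,\qquad nE|Z''|^p\to0 .
\end{equation}
Apply (\ref{emp}) with $f(x)=|x|^p$, $x^2$ and $x^4$. Every subsequence has a further subsequence along which these three limits hold almost surely. Along it, given the weights, $\sum b_kZ_k''\to0$ in probability by (\ref{type}), and $\sum b_kZ_k'$ converges in law to $N(0,\nu)$ by Lyapunov's theorem. Thus the conditional law of $N_n$ tends to $N(0,\nu)$ in probability-$P_w$.

By (\ref{red}), $D_n\to\nu$ in probability-$P_{X,w}$. By Markov's inequality this also holds conditionally, in probability-$P_w$. So $N_n/\sqrt{D_n}$ obeys the conditional CLT. By (\ref{ratio}), each of (a) and (b) holds if and only if $L(q)/L(n)\to1$.

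\medskip\noindent
\emph{Step 2: $\zeta\in\mathrm{DAN}$ and $q/n\to\theta\in(0,1]$ along a subsequence.}
Here $L(q)/L(n)\to1$. The limits below are of the kind studied in \cite{KV,MP}. Let $W_n(t):=A_n^{-1}\sum_{i\le nt}y_i$ for $0\le t\le1$, regarded as an element of $\mathcal H:=L^2([0,1],dt+\delta_1)$, where $\delta_1$ is the unit mass at $1$.

The coefficient of $Z_k$ in $W_n(t)$ is at most $\|a^{(k)}\|_1/A_n$ in absolute value. By Lemma \ref{L2}, (\ref{type}) and (\ref{dan}), the $Z_k''$ contribute $o_P(1)$, both in $\mathcal H$ and at each fixed $t$. In the part formed from the $Z_k'$, an increment over $j$ observations has variance $j\kappa_jEZ'^{\,2}/A_n^2\le Cj/n$. By Lyapunov's theorem its finite dimensional laws converge to those of the centered Gaussian process $W$ with
\[
W(0)=0,\qquad E(W(t)-W(s))^2=\sigma^2|t-s|^{1+2d}.
\]
Replacing this part by a step function on a grid of mesh $\delta$ gives a mean square error at most $C(\delta+1/n)$ in $\mathcal H$. Hence $W_n\to W$ in law in $\mathcal H$.

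For $f\in\mathcal H$ let $f^\circ(t)=f(t)-tf(1)$ on $[0,1]$ and $f^\circ=0$ elsewhere. Define the continuous seminorm
\[
\Psi(f):=\Big(\theta^{-1}\int_{\mathbb R}\big(f^\circ(t)-f^\circ(t-\theta)\big)^2dt\Big)^{1/2}.
\]
Then $Q_q/A_n^2$ is $\Psi(W_n)^2$ with $\theta$ replaced by $q/n$ and $tf(1)$ by $\lfloor nt\rfloor f(1)/n$. Translation is continuous in $L^2$, so $(W_n,Q_q/A_n^2)\to(W,\Psi(W)^2)$ in law.

If $\sigma=0$, that is, if (S) holds with $\sum a_k=0$, then $Q_q=o_P(1)$ and $D_n\to\nu$ by Lemma \ref{L4}(ii). Step 1 and a subsequence argument then give (a) for every bandwidth.

Let $\sigma>0$. We show that (b) fails. Since $W$ is centered Gaussian, $P(\Psi(W)<\varepsilon)>0$ for all $\varepsilon>0$. Also $\Psi(W)>0$ almost surely, because $W^\circ\neq0$ and a periodic function of compact support vanishes.

Under (S), the argument of Step 1 applies jointly to $N_n$ and $W_n$. For their $Z'$ parts, the conditional covariance of $N_n-mW_n(1)$ and $W_n(t)$ is $EZ'^{\,2}\sum_{i\leq n}(v_i-m)g_i$, with nonrandom $|g_i|\le\|a\|_1^2$. It tends to zero in probability by Lemma \ref{L1}. So $(N_n,W_n)$ converges to a Gaussian pair $(N,W)$ with $Cov(N,W(t))=m\sigma^2t$, and $N$ is independent of $W^\circ$. The pivot converges in law to
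\[
N\big/\big(m^2\Psi(W)^2+(1-m^2)\|a\|_2^2\big)^{1/2}.
\]
This is a normal scale mixture with a bounded, nonconstant scale. Its kurtosis exceeds $3$, so it is not normal.

Under (L), Lemmas \ref{L2} and \ref{L3} give $N_n=mW_n(1)+o_P(1)$, and the pivot converges in law to $\theta^dW(1)/\Psi(W)$. The function $t\mapsto t$ belongs to the Cameron--Martin space of $W$. Indeed, the spectral kernel of $W$ is a multiple of $(e^{\mathrm it\omega}-1)(\mathrm i\omega)^{-1}|\omega|^{-d}$. If $\chi\in C_c^\infty(\mathbb R)$ equals $1$ on $[0,1]$, then $t=\int_0^t\chi$ there, and $|\omega|^d$ times the Fourier transform of $\chi$ is in $L^2$. Hence $W(t)=\xi t+W'(t)$, where $\xi$ is a nondegenerate centered normal variable independent of the process $W'$. Since $\Psi(W)=\Psi(W')$, conditioning on $W'$ gives
\[
P\big(\theta^d|W(1)|>x\Psi(W)\big)\ge P(\Psi(W)<\varepsilon)\,P(\theta^d|\xi|>\varepsilon x).
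\]
For small fixed $\varepsilon$ and large $x$ this exceeds $2(1-\Phi(x))$. So (b) fails.

\medskip\noindent
\emph{Step 3: an admissible sequence outside DAN.}
Suppose that (b) holds and $\zeta\notin\mathrm{DAN}$. Put $H(x):=P(|\zeta|>x)$. There are a constant $C$ and arbitrarily large $x_0$ with $E\min(\zeta^2,x_0^2)\le Cx_0^2H(x_0)$. Fix $p_1$ with $p<p_1<\min(p_0,2)$. The function $x^{p_1}H(x)$ is bounded. As in the construction of P\'olya peaks (cf. \cite{BGT}), choose $\eta\ge x_0$ such that
\[
x^{p_1}H(x)\le2\eta^{p_1}H(\eta)\qquad\text{for all }x\ge x_0 .
\]
Then
\[
E\min(\zeta^2,\eta^2)\le Cx_0^2H(x_0)+\int_{x_0}^\eta2xH(x)\,dx\le C\eta^2H(\eta).
\]
Put $n:=\lfloor1/H(\eta)\rfloor$ and $\eta_n:=\eta$, and let $x_0\to\infty$. We obtain an infinite set of $n$ along which
\[
nE\min(Z^2,1)\le C,\qquad nP(|Z|>1)\to1,\qquad nP(|Z|>x)\le2x^{-p_1}\quad(x\ge1).
\]
So $(\eta_n)$ is admissible, and eventually $nP(1<|Z|\le4)\ge1/3$. Passing to a subsequence and changing the sign of $\zeta$ if necessary, we may assume that
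\begin{equation}\label{jump}
nP(1<Z\le4)\ge1/6 .
\end{equation}

Along this sequence $L(n)/L(q)$ is bounded away from zero. Otherwise it tends to zero along a subsequence, on which $q=o(n)$ by the uniform convergence theorem for slowly varying functions. By (\ref{jump}), $P(R_n>1)\ge1-e^{-1/6}$. Then (\ref{ratio}) and (\ref{red}) would give the limit law an atom at zero.

Also $P_{X,w}(D_n\le0)\to0$, since the limit law has no atoms at $0$ or $\pm1$. Define $\Theta_n:=\mathcal N(y)$, where $\mathcal N$ is the seminorm on $\mathbb R^n$ given by
\[
\mathcal N(z)^2:=A_q^{-2}\big(q^{-1}\|v_{(q)}*\Pi z\|_2^2+U_n\|\Pi z\|_2^2\big).
\]
By (\ref{Dform}) and Lemma \ref{L4}, $D_n\le\Theta_n^2=O_P(1)$. Thus (b) and (\ref{ratio}) yield a constant $c_*>0$ such that
\begin{equation}\label{subg}
\limsup_nP_{X,w}(|N_n|>x\Theta_n)\le2e^{-c_*x^2}\qquad\text{for all }x>0 .
\end{equation}

\medskip\noindent
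\emph{Step 4: inserting large innovations.}
We claim that for each large integer $x$ there are $j=j(x)\in\mathbb N$ and $\delta=\delta(x)>0$ with
\begin{equation}\label{cost}
j\log(1+6/\delta)=o(x^2)\qquad(x\to\infty)
\end{equation}
and with the following property. With $P_w$-probability tending to one, there are disjoint finite sets $I_1,\ldots,I_j\subset\mathbb Z$, determined by the weights and each of size at least $\delta n$, such that
\begin{equation}\label{plant}
\Big|\sum_{s=1}^jz_sb_{k_s}\Big|\ge x,\qquad\sum_{s=1}^jz_s\,\mathcal N(a^{(k_s)})\le C_1
\end{equation}
whenever $k_s\in I_s$ and $1/2\le z_s\le5$. Here $C_1$ does not depend on $x$.

To prove the claim we may assume that $U_n\leq 2$, $U_q\le2$ and $\sum_{i\le n}v_i\ge n/2$. Young's inequality then gives
\begin{equation}\label{semi}
\mathcal N(a^{(k)})\le CA_q^{-1}\min\{\|\Pi a^{(k)}\|_1,\ \sqrt q\,\|\Pi a^{(k)}\|_2\}.
\end{equation}

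Under (S), take $j=1$, $I_1=\{k:|b_k|>2x\}$ and $\delta=P(|\beta|>3x)/2$. The bound on the size of $I_1$ follows from (\ref{emp}). The bound (\ref{semi}) is at most $C\|a\|_1$, so (\ref{plant}) holds. If $a_i\ne0$, then $\beta$ is the sum of $a_iu_{i+1}$ and an independent variable. Poisson tails therefore give $\delta\ge e^{-Cx\log x}$, and (\ref{cost}) follows.

Under (L), consider the indices $-(x+1)n<k\le-xn$. For fixed $x$, uniformly in these $k$ and in $1\le i\le n$,
\[
a_{i-k}=(1+o(1))\,\frac{A_n}{n}\Big(\frac{i-k}{n}\Big)^{d-1},\qquad x\le\frac{i-k}n\le x+2 .
\]
For large $n$ it follows that $b_k\ge cx^{d-1}$ and $\|\Pi a^{(k)}\|_2\le CA_nn^{-1/2}x^{d-2}$, with $c,C$ independent of $x$. By (\ref{semi}) and (\ref{pot}), $\mathcal N(a^{(k)})\le Cx^{d-2}$. Take $j=\lceil2x^{2-d}/c\rceil$ and $\delta=1/(2j)$, and divide these $n$ indices into $j$ nearly equal sets. Then (\ref{plant}) holds. The left side of (\ref{cost}) is $O(x^{2-d}\log x)$, and $d>0$. This proves the claim.

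Choose $K$ so that $P_{X,w}(|N_n|\le K,\ \Theta_n\le K)\ge3/4$ for large $n$, and fix a large $x>2K$. Given weights for which the sets exist, pick $k_s$ uniformly from $I_s$, independently for $s=1,\ldots,j$. Replace $Z_{k_s}$ by an independent variable $Z_s^*$ having the law of $Z$ given $1<Z\le4$. For other weights change nothing. Let $N_n^*$ and $\Theta_n^*$ be the resulting values of $N_n$ and $\Theta_n$.

Each $Z_{k_s}$ has the law of $\zeta/\eta_n$. So all the differences $z_s:=Z_s^*-Z_{k_s}$ lie in $[1/2,5]$ with probability tending to one. By (\ref{plant}), for large $n$, with probability at least $1/2$,
\[
|N_n^*|\ge x-K>x/2,\qquad\Theta_n^*\le K+C_1 .
\]
On this event $|N_n^*|>c_1x\Theta_n^*$, where $c_1:=1/(2K+2C_1)$.

The law of the weights and the modified innovations has density
\[
\mathcal L=\prod_{s=1}^j\frac{\#\{k\in I_s:1<Z_k\le4\}}{|I_s|\,P(1<Z\le4)}
\]
with respect to $P_{X,w}$, where $\mathcal L=1$ if the sets do not exist. Given the weights, the numerators are independent binomial variables. So (\ref{jump}) gives $E_{X,w}\mathcal L^2\le(1+6/\delta)^j$. By the Cauchy--Schwarz inequality, for large $n$,
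\[
P_{X,w}(|N_n|>c_1x\Theta_n)\ge\tfrac14(1+6/\delta)^{-j}.
\]
By (\ref{cost}) the right side is $e^{-o(x^2)}$, which contradicts (\ref{subg}) for large $x$. Hence $\zeta\in\mathrm{DAN}$, and the theorem is proved. $\square$

\subsection*{Proof of Corollary \ref{C1}}

Apply Step 1 with the bandwidths $q$ and $q'$. Since $A_q^2/A_{q'}\sim A_n$, we obtain
\[
\frac{\hat s_n^2}{\eta_n^2A_n^2}=(\nu+o_P(1))\,\frac{A_q^4}{A_{q'}^2A_n^2}\longrightarrow\nu
\]
in probability. So $S_n/\hat s_n$ obeys the conditional CLT, which gives the stated coverage. $\square$

\subsection*{Proof of Theorem \ref{T3}}

(A) Put $v_i=u_i=m=1$. Lemma \ref{L1} is then not needed, and the proofs of Lemmas \ref{L2}--\ref{L4} and of Theorem \ref{T2} under (L) apply as written. The Poisson tails were used only under (S), in Step 4.

(B) We first show that, outside an event of $P_w$-probability $O(1/n)$,
\begin{equation}\label{good}
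\|b\|_3^3\le Cn,\qquad\|b\|_2^2\ge cn .
\end{equation}
By Lemma \ref{L1} we may use the weights $u=(u_1,\ldots,u_n)$. Under (S), $\|B\|_3\le\|a\|_1\|u\|_3$. Under (L),
\[
\|B\|_3\le\|u\|_3\sum_{k\le n}|a_k|+\|u\|_1\Big(\sum_{k>n}|a_k|^3\Big)^{1/3}\le CA_n\|u\|_3 .
\]
Chebyshev's inequality for $\|u\|_3^3$ gives the first bound in (\ref{good}).

Under (L), the sum $\sum_{k=1}^nb_k$ has mean of order $n$ and variance $O(n)$, and it is at most $\sqrt n\,\|b\|_2$. Under (S), truncating the filter at a large fixed $\ell$ changes $\|b\|_2$ by at most $\|u\|_2\sum_{k>\ell}|a_k|$. For the truncated filter, $\|b\|_2^2$ has mean at least $(1-m^2)n\sum_{k\le\ell}a_k^2$ and variance $O(n)$. In both cases Chebyshev's inequality gives the second bound. The Berry--Esseen theorem now gives $\Delta_n\le Cn^{-1/2}$ whenever (\ref{good}) holds, so $E_w\Delta_n=O(n^{-1/2})$.

Let $\zeta$ be nonlattice and put $e_k:=b_k/\|b\|_2$. By (\ref{emp}), and passing to subsequences as in Step 1, we may assume the following for almost all weights: $\max_k|e_k|=O(n^{-1/4})$, $\sum|e_k|^3=O(n^{-1/2})$, $\sqrt n\sum e_k^3\to\vartheta$, and eventually at least $cn$ of the numbers $\sqrt n\,|e_k|$ lie in a fixed compact subset of $(0,\infty)$. Let $\varphi_n$ be the conditional characteristic function of $G_n$. By (\ref{cf}), uniformly for $|t|\le n^{1/8}$,
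\[
\varphi_n(t)=e^{-t^2/2}\Big(1-\frac{\mathrm it^3\vartheta E\zeta^3}{6\sqrt n}+o(n^{-1/2})|t|^3\Big).
\]
The usual third moment bound gives $|\varphi_n(t)|\le e^{-t^2/3}$ for $|t|\le c\sqrt n$. Since $\zeta$ is nonlattice, $\varphi_n$ is exponentially small on $c\sqrt n\le|t|\le R\sqrt n$ for each fixed $R$. Esseen's smoothing inequality \cite[Chapter XVI]{F}, with $R\to\infty$ after $n\to\infty$, yields
\[
\sqrt n\,\big(P_{X|w}(G_n\le0)-1/2\big)\longrightarrow\vartheta E\zeta^3/(6\sqrt{2\pi})\quad\text{in probability-}P_w .
\]
The left side is bounded when (\ref{good}) holds and is always at most $\sqrt n$ in absolute value. We may therefore take expectations. Since $G_n$ and $G_n^{stu}(d)$ have the same sign, (\ref{edge}) follows. Under (L) the same argument with $v_i=m=1$ gives the assertion for $T_n^{stu}(d)$. $\square$

\end{document}
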